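# Beyond the Gaussian Mechanism: Sharp Communication-Privacy-Accuracy Tradeoffs under Local $f$-Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unbiased distributed mean estimation under local $f$-differential privacy (DP) and a bit budget. Jin et al. showed that a ternary compressor approximately satisfies $\mu$-Gaussian DP (GDP) with essentially the variance $4d/\mu^2$ of the Gaussian mechanism, and left its optimality open. We show that in high dimension this variance is suboptimal for every $\mu>0$. A ternary compressor with correlated sign flips satisfies $\mu$-GDP exactly, needs no shared randomness, and reduces the variance by a factor that tends to four as $\mu$ grows. We prove lower bounds for all unbiased schemes that match it to two terms as $\mu\to0$ and to three terms as $\mu\to\infty$. Finally, for every symmetric $f$ with finite Kullback–Leibler functional $\mathrm{kl}(f)$ and every budget of $b$ bits, we show that the optimal variance in high dimension is $d/(2R-O(\ln R))$ when $R=\min\{\mathrm{kl}(f),b\ln2\}$ is large.

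## 1 Introduction

In federated data analytics, a server estimates the mean of vectors held by users who do not trust it and cannot afford long messages. Each user therefore sends a short randomized report. The design question is how small the variance can be for a given privacy level and bit budget.

Jin et al. [1] studied this question under $f$-DP [2]. For $x\in[-c,c]^d$ with $c=1/\sqrt d$, their ternary compressor maps the coordinates independently to $\{-1,0,1\}$. Their main result [1, Theorem 5 and Section 6] places its tradeoff function within a Berry–Esseen error of $\mu$-GDP, with variance
$$4d/\mu^2+1-\|x\|^2 \tag{1}$$
over a range of sparsity levels. This essentially equals the variance $4d/\mu^2$ of the Gaussian mechanism. They note two limitations: the guarantee is tight only for large $d$, and optimality under $f$-DP is not established.

**Our contributions.** We remove the approximation and answer the optimality question in the negative.

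- We give an exact $f$-DP criterion for encoders that rank their possible outputs (Section 4).
- We use it to build a ternary compressor that is $\mu$-GDP in every dimension. For every $\mu>0$, it improves on (1) at every input once the number of transmitted coordinates exceeds a threshold that does not depend on $d$ (Section 5).
- We prove matching lower bounds and find the sharp leading constant of the three-way tradeoff for general $f$ (Section 6).

The table shows $d$ divided by the variance in high dimension, so larger is better.

| Regime | Gaussian mechanism and [1] | Optimal value (this paper) |
|---|---|---|
| $\mu\to0$ | $\mu^2/4$ | $\frac{\mu^2}{4}\left(1+\frac{\mu}{\sqrt{2\pi}}+o(\mu)\right)$ |
| any $\mu>0$ | $\mu^2/4$ | in $(\mu^2/4,\ \mu^2]$ |
| $\mu\to\infty$ | $\mu^2/4$ | $\mu^2-4\ln\mu-2+o(1)$ |

## 2 Related Work

Under pure local DP, Chen, Kairouz and Özgür [3] determined the three-way tradeoff up to constant factors. Asi, Feldman and Talwar [4] proved that PrivUnit [5] is the optimal unbiased randomizer and introduced a Gaussian version of it. Isik et al. [6] rank the words of a shared random codebook and sample them with two probability levels. Our encoder uses their ranking idea, with a profile of probabilities fitted to a whole tradeoff function. We claim nothing new for pure DP.

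Later analyses of private quantizers under $f$-DP [7, 8] keep the central limit approach of [1]. The Poisson private representation [9] compresses the Gaussian mechanism exactly, which preserves its variance and weakens its local privacy guarantee. Wei, Bienstock and Polychroniadou [10] prove that Gaussian noise is asymptotically optimal among *additive* mechanisms in high dimension, under $(\epsilon,\delta)$-DP with small $\delta$. Our mechanisms are not additive.

Our profiles contain an input-independent component, which is the privacy blanket of Balle et al. [11]. Takagi and Liew [12] mix such a blanket into the Gaussian mechanism in the shuffle model, where they asymptotically match the central Gaussian mechanism. We use a blanket to beat the Gaussian mechanism in the local model.

Duchi and Rogers [13] derive order-optimal lower bounds for relaxed local privacy through mutual information, and Lemma 2 follows that route. The lower-order terms in Theorem 3 require different arguments.

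## 3 Problem Setup and Preliminaries

### 3.1 Problem Setup

The input domain $\mathcal X$ is either the cube $\mathcal C_d=[-c,c]^d$ with $c=1/\sqrt d$, as in [1], or the Euclidean unit ball $\mathcal B_d\supset\mathcal C_d$. Scaling the domain by $C$ multiplies all variances by $C^2$.

A user and the server may share randomness $U$ that is independent of the input $x$. The user sends a word $W$ from a prefix-free code, which may depend on $U$. Its expected length is at most $b$ bits for every input. The server sees $Y=(U,W)$, whose law is $P_x$, and computes $\hat x(Y)$ with $\mathbb E\hat x=x$ for all $x\in\mathcal X$. Averaging over $N$ users with independent randomness divides the worst-case variance by $N$, so we consider one user.

### 3.2 $f$-Differential Privacy

Let $T(P,Q)(\alpha)$ be the least type II error of a level-$\alpha$ test of $P$ against $Q$. A scheme is *$f$-DP* if $T(P_x,P_{x'})\ge f$ for all $x,x'\in\mathcal X$. Define
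$$V_{\mathcal X}(f,b)=\inf\ \sup_{x\in\mathcal X}\mathbb E\|\hat x-x\|^2,$$
with the infimum over unbiased $f$-DP schemes that use $b$ bits. When $b=\infty$, the view $Y$ may lie in any standard Borel space. Clearly $V_{\mathcal C_d}\le V_{\mathcal B_d}$.

A tradeoff function $f=T(P,Q)$ is *symmetric* if it equals $T(Q,P)$. We write $\mathrm{kl}(f)=-\int_0^1\ln|f'|=\mathrm{KL}(P\|Q)$.

Throughout, $\xi$ is standard normal with density $\varphi$ and distribution function $\Phi$. We set
$$\bar\Phi=1-\Phi,\qquad q=\bar\Phi^{-1},\qquad \kappa=1/\sqrt{2\pi},$$
and $K$ denotes absolute constants. The case $f=G_\mu$, where $G_\mu(\alpha)=\Phi(q(\alpha)-\mu)$, is called $\mu$-GDP. The function $G_\mu$ is a convex decreasing involution of $[0,1]$.

We use the following consequence of Blackwell's theorem and data processing; see [2].

**Lemma 1.** *If $T(P,Q)\ge f$, then $\mathrm{KL}(P\|Q)\le\mathrm{kl}(f)$. If $T(P,Q)\ge G_\mu$, then $P$ and $Q$ are mutually absolutely continuous, and for every convex $\Psi$ on $(0,\infty)$,*
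$$\mathbb E_P\,\Psi(dQ/dP)\le\mathbb E\,\Psi\big(e^{\mu\xi-\mu^2/2}\big). \tag{2}$$

## 4 Exact $f$-DP Analysis for Rank-Based Mechanisms

**Definition 1 (Rank encoder).** A *profile* is a continuous, concave, nondecreasing function $H$ on $[0,1]$ with $H(0)=0$ and $H(1)=1$. A *rank encoder* orders an alphabet of $M$ symbols, in any way that depends on $x$, $U$ and private coins. It sends the symbol of rank $i$ with probability $H(i/M)-H((i-1)/M)$.

**Definition 2 (Floor profile).** For $\mu>0$ and $0<a\le\bar\Phi(\mu/2)$, let $\theta=a+G_\mu(a)$ and
$$H_{\mu,a}(u)=\begin{cases}1-G_\mu(\theta u),&u\le a/\theta,\\ 1-\theta(1-u),&u\ge a/\theta.\end{cases}$$

**Theorem 1.** *Suppose that a profile $H$ and a tradeoff function $f$ satisfy*
$$1-H(u)\ge f\big(1-H(1-u)\big)\qquad\text{for all }u\in[0,1]. \tag{3}$$
*Then every rank encoder with profile $H$ is $f$-DP, both jointly with $U$ and for each fixed value of $U$. Each $H_{\mu,a}$ is a profile that satisfies (3) with $f=G_\mu$.*

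**Remark 1.** The Gaussian mechanism makes outputs aligned with $x$ likely and outputs aligned with $-x$ unlikely. Both effects consume privacy, but the second moves the mean less. The floor profile gives every symbol probability at least $\theta/M$ and spends the budget on the first effect.

## 5 The Proposed Correlated Ternary Compressor

Let $q_k$ be the nonincreasing quantile function of $k^{-1/2}$ times a sum of $k$ independent uniform signs. For a floor profile $H$, put
$$m_k=\int_0^1q_k\,dH,\qquad m=\int_0^1q\,dH.$$

**Algorithm 1 (Correlated ternary compressor).** The input is $x\in\mathcal C_d$. The parameters are $1\le k\le d$ and $H=H_{\mu,a}$.

1. Draw $j_0$ uniformly modulo $d$, and let $I=\{j_0+1,\dots,j_0+k\}$ modulo $d$.
2. For each $j\in I$, draw a sign $\sigma_j$ with mean $x_j/c$.
3. Draw $u$ with distribution function $H$. Obtain $z$ from $\sigma$ by flipping a uniformly random set of $(k-\sqrt k\,q_k(u))/2$ signs.
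4. Send $(j_0,z)$. The server pads $z$ with zeros to get $Z\in\{-1,0,1\}^d$ and outputs $\hat x=\sqrt{d/k}\,Z/m_k$.

**Theorem 2.** *Algorithm 1 is unbiased and $\mu$-GDP. It sends $k+\lceil\log_2d\rceil$ bits, uses no shared randomness, and satisfies*
$$\mathbb E\|\hat x-x\|^2=\frac d{m_k^2}-\|x\|^2,\qquad |m_k-m|\le\frac{K(\mu+\mu^2)}{\sqrt k}.$$
*Moreover:*

*(a) If $a=\bar\Phi(\mu/2)$, then $m>\mu/2$ for every $\mu>0$, and $m^2=\frac{\mu^2}4(1+\kappa\mu+o(\mu))$ as $\mu\to0$.*

*(b) If $a=G_\mu(\mu^{-2})$, which is admissible for large $\mu$, then $m^2\ge\mu^2-4\ln\mu-2-o(1)$ as $\mu\to\infty$.*

**Remark 2 (Comparison with [1]).** Use (b) for large $\mu$ and (a) otherwise. The two expansions, together with continuity of $m$ on compact ranges of $\mu$, give $m_k>\mu/2$ whenever $k\ge K(\mu^2+\mu^{-2})$. The variance is then smaller than (1) at every $x$, and the privacy guarantee has no error term. If $\mu\to\infty$ and $k/\mu^2\to\infty$, the ratio of the two variances tends to $1/4$.

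## 6 The Optimal Communication-Privacy-Accuracy Tradeoff

We first show that the gains in Theorem 2 cannot be improved, even with unlimited communication.

**Theorem 3.** *Write $V_{\mathcal X}=V_{\mathcal X}(G_\mu,\infty)$.*

*(a) As $\mu\to0$, uniformly in $d\ge1$,*
$$V_{\mathcal B_d}=\frac{4d}{\mu^2}\Big(1-\frac{d-1}{d}\,\kappa\mu+o(\mu)\Big),\qquad \frac{4d}{\mu^2}\big(1-\kappa\mu-o(\mu)\big)\le V_{\mathcal C_d}\le V_{\mathcal B_d}.$$

*(b) Let $\mu\to\infty$, on either domain. If $d/\mu^2\to\infty$, then $V_{\mathcal X}=(1+o(1))\,d/\mu^2$. If $d/\mu^4\to\infty$, then*
$$V_{\mathcal X}=\frac d{\mu^2-4\ln\mu-2+o(1)}.$$

*(c) For fixed $\mu>0$, on either domain, every limit point of $d/V_{\mathcal X}$ as $d\to\infty$ lies in $(\mu^2/4,\mu^2]$.*

On the cube, Algorithm 1 attains the lower bound in (a) when $k\mu^2\to\infty$. It attains the first formula in (b) when $k/\mu^2\to\infty$, and the second when $k/\mu^6\to\infty$.

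We next allow a general tradeoff function and a bit budget.

**Theorem 4.** *Let $f$ be a symmetric tradeoff function with $0<\mathrm{kl}(f)<\infty$, let $0<b\le\infty$, and put $R=\min\{\mathrm{kl}(f),b\ln2\}$. On either domain, $V_{\mathcal X}(f,b)\ge d/(2R)-1$ for every $d$, and*
$$2R-K\ln(2+R)\le\liminf_{d\to\infty}\frac d{V_{\mathcal X}(f,b)}\le\limsup_{d\to\infty}\frac d{V_{\mathcal X}(f,b)}\le2R.$$

**Discussion.** Since $\mathrm{kl}(G_\mu)=\mu^2/2$, the optimal high-dimensional variance under GDP is
$$(1+o(1))\,\frac{d}{\min\{\mu^2,\ 2b\ln2\}}\qquad\text{as }\mu,b\to\infty.$$
Jin et al. observed that accuracy can be made independent of communication. For optimal schemes and large $\mu$, this happens to leading order exactly when $b\ge(1-o(1))\mu^2/(2\ln2)$.

**Remark 3 (Comparison with pure DP).** The factor of four cannot be obtained by applying the generic conversion from $\epsilon$-DP to GDP, used in [1, Theorem 4], to an optimal pure-DP scheme. That conversion gives $\mu=2q(1/(1+e^\epsilon))$, so $\epsilon=(1+o(1))\mu^2/8$ for large $\mu$. Pure DP has $\mathrm{kl}(f)\le\epsilon$, so Theorem 4 limits such schemes to the Gaussian value $(1+o(1))\mu^2/4$.

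## 7 Numerical Illustration

The gain is already substantial at moderate $\mu$. A coarse numerical quadrature with $a=\bar\Phi(\mu/2)$ gives the approximate values below. They are not used in any proof.

| $\mu$ | 1 | 2 | 4 |
|---|---|---|---|
| $m$ | 0.60 | 1.35 | 3.1 |
| Limiting variance ratio $\mu^2/(4m^2)$ to [1] | 0.70 | 0.55 | 0.41 |

## 8 Limitation

For a fixed intermediate $\mu$, we bound the optimal constant but do not determine it. All lower bounds concern unbiased schemes. The scheme behind Theorem 4 uses shared randomness and a codebook of size exponential in the message length, and its guarantee is informative only for large $R$. Algorithm 1 avoids both costs but does not use the optimal number of bits.

## 9 Conclusion

In the local model, the Gaussian mechanism is not optimal for Gaussian DP. Correlating the sign flips of a ternary compressor gives exact privacy and smaller variance, and the result is optimal beyond leading order at both ends of the privacy range. For general symmetric $f$ and large budgets, the optimal variance is governed by $\min\{\mathrm{kl}(f),b\ln2\}$.

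## Appendix A Bounds for a Generic Scheme

### A.1 A lower bound

Let $X$ be uniform on $\{-c,c\}^d$ or, where stated, on the unit sphere. Put $\bar P=\mathbb EP_X$ and $g(x)=\frac{dP_x}{d\bar P}(Y)$, taking a jointly measurable version. On the sphere we consider only GDP schemes, for which this density exists by Lemma 1.

In all lower-bound arguments, $\mathbb E$ refers to **independent** $X$ and $Y\sim\bar P$, and $\mathbb E_X$ averages over $X$ with $Y$ fixed. Thus $g$ is the posterior density of the input, and $\mathbb E_Xg=1$. Define
$$\nu=\sqrt d\,\big\|\mathbb E_X[Xg(X)]\big\|,\qquad J=\mathbb E\nu^2 .$$

On $\{-c,c\}^d$, let $\zeta(x)=\sqrt d\langle e,x\rangle$ for a unit vector $e$. Then $\mathbb E_X\exp(\lambda\zeta)\le\exp(\lambda^2/2)$ for all $\lambda$. The variational formula for entropy gives, for every probability density $w$,
$$\mathbb E_X[w\ln w]\ge\tfrac12\big(\mathbb E_X[w\zeta]\big)^2. \tag{4}$$

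**Lemma 2.** *For either prior, an unbiased scheme has worst-case variance $V\ge d/J-1$. For the prior on $\{-c,c\}^d$, an $f$-DP scheme with $b$ bits has $J\le2\min\{\mathrm{kl}(f),b\ln2\}$.*

*Proof.* Unbiasedness gives $\mathbb E\|\hat x\|^2\le V+1$ and, by Cauchy–Schwarz,
$$1=\mathbb E[g(X)\langle X,\hat x\rangle]\le\sqrt{J/d}\,\sqrt{V+1}.$$
By (4), $J/2\le\mathbb E[g\ln g]$, which is the mutual information between the input and the view. By convexity and Lemma 1, this is at most $\max_{x,x'}\mathrm{KL}(P_x\|P_{x'})\le\mathrm{kl}(f)$. It is also at most the conditional entropy of $W$ given $U$, hence at most $b\ln2$. ∎

### A.2 An upper bound

Let $U_1,\dots,U_M$ be shared independent $N(0,I_d)$ vectors. Given $x\in\mathcal B_d$, the user draws a unit vector $e$ with mean $x$, for instance an endpoint of a diameter through $x$. The user orders the indices by decreasing $\langle e,U_i\rangle$, draws a rank from a fixed distribution, and sends the corresponding index $W$. The law of $\tau_M=\langle e,U_W\rangle$ depends on neither $x$ nor $d$.

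**Lemma 3.** *We have $\mathbb EU_W=x\,\mathbb E\tau_M$ and $\mathbb E\|U_W\|^2=d-1+\mathbb E\tau_M^2$. For $H=H_{\mu,a}$ and $v=\int q^2\,dH$,*
$$V_{\mathcal B_d}(G_\mu,\infty)\le(d-1+v)/m^2 .$$

*Proof.* Given $e$, the components of the codewords orthogonal to $e$ are standard Gaussian and independent of $(W,\tau_M)$. This proves the two identities.

Now draw the rank according to $H$. By Theorem 1, the scheme is $\mu$-GDP. With $B\sim\mathrm{Bin}(M,\bar\Phi(t))$,
$$\Pr(\tau_M>t)=\mathbb EH(B/M)\to H(\bar\Phi(t))\qquad\text{as }M\to\infty.$$
Cauchy–Schwarz over the ranks gives $\mathbb E|\tau_M|^3\le(\int H'^2)^{1/2}(\mathbb E\xi^6)^{1/2}$, which is finite because $\int G_\mu'^2=e^{\mu^2}$. Hence $\mathbb E\tau_M\to m$ and $\mathbb E\tau_M^2\to v$. Take $\hat x=U_W/\mathbb E\tau_M$ and let $M\to\infty$. ∎

## Appendix B Proofs of Theoretical Results

### B.1 Proof of Theorem 1

Fix $U$ and the two orderings used under $x$ and $x'$. By concavity of $H$, the probabilities are nonincreasing in the rank. A rejection set of $i$ symbols therefore has errors
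$$\alpha\ge1-H(1-i/M),\qquad\beta\ge1-H(i/M).$$
Since $f$ is nonincreasing, (3) gives $\beta\ge f(\alpha)$. The error pair of an arbitrary test is an average of such pairs over the coins of the test, the two orderings and, in the joint case, $U$. Convexity of $f$ preserves the inequality.

Now let $H=H_{\mu,a}$. Its two pieces agree at $a/\theta$. We have
$$-G_\mu'(\bar\Phi(s))=e^{\mu s-\mu^2/2}, \tag{5}$$
which is at least 1 for $s\ge\mu/2$, so $H$ is concave. Also $a\le G_\mu(a)$, so $a\le\theta/2\le G_\mu(a)$.

For $u\le1/2$ we have $1-H(1-u)=\theta u$. If $\theta u\le a$, then (3) holds with equality. Otherwise $\alpha=\theta u$ lies in $[a,G_\mu(a)]$, and (3) reads $\alpha+G_\mu(\alpha)\le\theta$. This holds because the left side is convex and equals $\theta$ at both endpoints. Finally, since $G_\mu$ is a decreasing involution, (3) at $u$ is equivalent to (3) at $1-u$. ∎

### B.2 Proof of Theorem 2

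**Privacy and variance.** Step 3 is the rank encoder on $\{-1,1\}^I$ that orders words by decreasing $\langle\sigma,z\rangle$ and breaks ties uniformly at random. Theorem 1, with $j_0$ in the role of $U$, gives $\mu$-GDP.

Since $H(u)>u$ on $(0,1)$ and $\int q_k\,du=0$, we have $m_k>0$. By symmetry, $\mathbb E[z_j\mid I,\sigma]=\sigma_jm_k/\sqrt k$. Therefore
$$\mathbb EZ_j=\frac kd\cdot\frac{m_k}{\sqrt k}\cdot\sqrt d\,x_j ,$$
and $\hat x$ is unbiased. The variance formula follows from $\|\hat x\|^2=d/m_k^2$.

**An integral formula.** Put
$$s_0=q(a)\ge\mu/2,\qquad t(s)=q\big(\bar\Phi(s)/\theta\big),\qquad \rho(s)=\varphi(s-\mu)-\varphi(s).$$
For $s\ge s_0$ we have $\rho(s)\ge0$. We also have $0\le t(s)\le s$, because $a/\theta\le1/2$ and $\theta\le1$. Substituting $\theta u=\bar\Phi(s)$ and using (5) gives
$$\int_0^1F(q(u))\,(H'(u)-\theta)\,du=\int_{s_0}^\infty F(t(s))\,\rho(s)\,ds \tag{6}$$
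for every polynomial $F$. In particular,
$$m=\int_{s_0}^\infty t\rho\,ds,\qquad v=\int_0^1 q^2dH=\theta+\int_{s_0}^\infty t^2\rho\,ds\le2+\mu^2. \tag{7}$$

**Finite $k$.** Tusnády's inequality (see [14]) states that the quantile coupling of $B\sim\mathrm{Bin}(k,1/2)$ and $\xi$ satisfies $|B-k/2-\sqrt k\,\xi/2|\le1+\xi^2/8$. Thus $|q_k-q|\le(2+q^2/4)/\sqrt k$. Both $q_k$ and $q$ have Lebesgue integral zero, and $H'\ge\theta$. Hence (6) gives
$$\sqrt k\,|m_k-m|\le\int_{s_0}^\infty(2+s^2/4)\rho\,ds\le\mathbb E\big[(2+\xi^2/4)(e^{\mu\xi-\mu^2/2}-1)_+\big].$$
The right side is always at most $2+(1+\mu^2)/4$. For $\mu\le1$, it is at most $K\mu$ by Cauchy–Schwarz.

**Part (a).** Here $s_0=\mu/2$ and $\theta=2\bar\Phi(\mu/2)$. Strict log-concavity of $\bar\Phi$ gives
$$\bar\Phi(0)\bar\Phi(s)<\bar\Phi(\mu/2)\bar\Phi(s-\mu/2)\qquad\text{for }s>\mu/2,$$
which says that $t(s)>s-\mu/2$. Also
$$\int_{\mu/2}^\infty(s-\mu/2)\rho(s)\,ds=\int_{\mathbb R}y\,\varphi(y-\mu/2)\,dy=\mu/2 .$$
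Consequently
$$\frac{m-\mu/2}{\mu^2}=\int_{\mu/2}^\infty\frac{t(s)-s+\mu/2}{\mu}\cdot\frac{\rho(s)}\mu\,ds>0 .$$

As $\mu\to0$, we have $\theta=1-\kappa\mu+O(\mu^3)$. The first factor in the integrand lies in $[0,1/2]$ and tends to $\frac12-\kappa\bar\Phi(s)/\varphi(s)$. The second tends to $s\varphi(s)$ and is dominated by $\sup_{0\le y\le1}|\varphi'(s-y)|$. The integral therefore tends to
$$\frac\kappa2-\kappa\int_0^\infty s\bar\Phi(s)\,ds=\frac\kappa4 .$$
Thus $m=\frac\mu2(1+\kappa\mu/2+o(\mu))$, which proves (a). The same domination in (7), with $\int_0^\infty s^3\varphi\,ds=2\kappa$, gives
$$v=1+\kappa\mu+o(\mu). \tag{8}$$

**Part (b).** Here $s_0=\mu-z_0$, where $z_0=q(\mu^{-2})\le2\sqrt{\ln\mu}$, and $\theta\ge\mu^{-2}$. Since $\varphi(y)/\bar\Phi(y)\ge y$,
$$2\ln\mu\ge\ln\frac1\theta=\int_{t(s)}^s\frac{\varphi(y)}{\bar\Phi(y)}\,dy\ge\frac{s^2-t(s)^2}2 .$$
Uniformly in $s\ge s_0$, it follows that $t(s)\ge s-2\ln\mu/\mu-o(1/\mu)$. Moreover, $\int_{s_0}^\infty\rho\,ds\le1$ and
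$$\int_{s_0}^\infty s\rho(s)\,ds=\mu(1-\mu^{-2})+\varphi(z_0)-\varphi(s_0)\ge\mu-\frac1\mu .$$
By (7), $m\ge\mu-(1+2\ln\mu)/\mu-o(1/\mu)$. Squaring proves (b). ∎

### B.3 Proof of Theorem 3

We need two bounds on the quantity $J$ of Appendix A.1. All error terms are uniform over $d$ and over $\mu$-GDP schemes.

**Lemma 4.** *For the prior on $\{-c,c\}^d$, we have $J\le\mu^2-4\ln\mu-2+o(1)$ as $\mu\to\infty$.*

*Proof.* Put $\epsilon=\mu^2/2-\mu^{3/2}$. Apply (2) to the convex function $\Psi(y)=y\max\{\epsilon,\ln y\}$. For all $x,x'$,
$$\mathbb E\big[g(x)\max\{\epsilon,\ln g(x)-\ln g(x')\}\big]\le\mathbb E\max\{\epsilon,\mu^2/2+\mu\xi\}=\mu^2/2+o(1).$$
Average over $x$ and $x'$, and use Jensen's inequality in $x'$. This gives $\mathbb E\mathcal F\le\mu^2/2+o(1)$, where
$$\mathcal F=\mathbb E_X\big[g\max\{\epsilon,\ln g+\Lambda\}\big],\qquad\Lambda=-\mathbb E_X\ln g .$$
It suffices to prove, uniformly over positive densities $g$, that
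$$\mathcal F\ge\nu^2/2+2\ln\mu+1-o(1). \tag{9}$$

Since $\mathcal F\ge\epsilon$, we may assume $\nu^2/2\ge\epsilon-2\ln\mu-1$, so that $\nu\ge(1-o(1))\mu$. Choose $\zeta$ as in (4) with $\mathbb E_X[g\zeta]=\nu$, and set
$$A=\{\zeta\le\sqrt\mu\},\qquad\eta=\Pr(X\notin A)\le e^{-\mu/2},\qquad p=\mathbb E_X[g\mathbf 1_A].$$
For large $\mu$ we have $0<p<1$ and $\mathbb E_X[g\zeta\mathbf 1_{A^c}]\ge\nu-p\sqrt\mu>0$. Applying (4) to $w=g\mathbf 1_{A^c}/(1-p)$ gives
$$\mathbb E_X[\mathbf 1_{A^c}\,g\ln g]\ge(1-p)\ln(1-p)+\frac{(\nu-p\sqrt\mu)^2}{2(1-p)}\ge-p+\frac{(1+p)\nu^2}2-2p\nu\sqrt\mu .$$
The quantity $\Lambda$ is the divergence of the uniform law from the law with density $g$. Data processing through $\mathbf 1_A$ gives
$$\Lambda\ge(1-\eta)\ln\frac{1-\eta}{p}+\eta\ln\frac{\eta}{1-p}\ge(1-\eta)\ln\frac1p-o(1).$$
Bound the maximum in $\mathcal F$ from below by its first entry on $A$ and by its second entry off $A$. Then
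$$\mathcal F\ge\frac{\nu^2}2+p\Gamma+(1-p)(1-\eta)\ln\frac1p-o(1),$$
where $\Gamma=\epsilon-1+\nu^2/2-2\nu\sqrt\mu\ge(1-o(1))\mu^2$.

If $p\ge1/\mu$, the term $p\Gamma$ alone proves (9). Otherwise, use $p\Gamma+\ln(1/p)\ge1+\ln\Gamma$. The two middle terms then sum to at least
$$(1-1/\mu)(1-e^{-\mu/2})(1+\ln\Gamma)\ge1+2\ln\mu-o(1).$$
This proves (9). ∎

**Lemma 5.** *As $\mu\to0$, we have $J\le\frac{\mu^2}4(1+\kappa\mu+o(\mu))$ for the prior on $\{-c,c\}^d$. For the prior on the sphere, the same bound holds with $\kappa$ replaced by $\kappa(d-1)/d$.*

*Proof.* Antipodal inputs will control the odd part of $g$, and nearly antipodal inputs will control the even part. Put $\psi=(g-1)/\mu$, and let $\|\cdot\|_p$ be the $L^p$ norm under $\mathbb E$.

*Step 1: moments.* The map $y'\mapsto y'\Psi(y/y')$ is convex whenever $\Psi$ is. Hence (2) also holds for $(P,Q)=(\bar P,P_x)$. Taking $\Psi(y)=|y-1|^p$ and $\Psi(y)=y^{-p}$ shows that, for each fixed $p\ge1$ and uniformly in $x$,
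$$\mathbb E|\psi(x)|^p=O(1),\qquad\mathbb E\,g(x)^{-p}=O(1).$$
So $g(x)-1$ and $1/g(x)-1$ are $O(\mu)$ in every $L^p$.

Fix a convex $C^1$ function $F$ with $|F'(y)|=O(1+y^2)$. Applying (2) to $\Psi(y)=F((y-1)/\mu)$ gives
$$\mathbb E\Big[g(x')\,F\Big(\frac{\psi(x)-\psi(x')}{g(x')}\Big)\Big]\le\mathbb EF(\xi)+O(\mu).$$
By Hölder's inequality, replacing both occurrences of $g(x')$ by 1 costs $O(\mu)$. Thus, uniformly in $x,x'$,
$$\mathbb EF\big(\psi(x)-\psi(x')\big)\le\mathbb EF(\xi)+O(\mu). \tag{10}$$

*Step 2: antipodal inputs.* Write $\psi=\omega/2+h$, where $\omega(x)=\psi(x)-\psi(-x)$. Then $h$ is even and $\mathbb E_Xh=0$. For fixed $Y$, let $\ell(x)=\sum_j\ell_jx_j$ be the orthogonal projection of $\omega$ onto linear functions, and put $r=\omega-\ell$. Since $\mathbb EXX^\top=I_d/d$,
$$J=\tfrac{\mu^2}4\,\mathbb E\ell^2 .$$
We may assume $\mathbb E\ell^2\ge1$, since otherwise the lemma holds.

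Apply (2) to the inputs $x$ and $-x$ with $\Psi(y)=2(y-1)^2/(y+1)$. Its right side equals $4\,\mathbb E\tanh^2(L/2)$ for $L\sim N(\mu^2/2,\mu^2)$, and so is at most $\mathbb EL^2$. Dividing by $\mu^2$ and averaging over $x$ gives
$$\mathbb E\frac{\omega^2}{1+\mu h}\le1+\frac{\mu^2}4 .$$
Since $1/(1+y)\ge1-y$ for $y>-1$,
$$\mathbb E\ell^2+\mathbb Er^2\le1+\mu^2/4+\mu\,\mathbb E[\omega^2h].$$
In particular, $\mathbb Er^2=O(\mu)$. For both priors, $\mathbb E_X\ell^4\le3(\mathbb E_X\ell^2)^2\le3\,\mathbb E_X\omega^4$. So $\|r\|_4=O(1)$, and interpolation gives $\|r\|_3=o(1)$. Hölder's inequality now yields
$$\mathbb E\ell^2\le1+\mu\,\mathbb E[\ell^2h]+o(\mu). \tag{11}$$
If $d=1$, then $h=0$ and we are done. Assume $d\ge2$.

*Step 3: the third moment.* We claim that
$$\mathbb E|\ell|^3=4\kappa+o(1), \tag{12}$$
where $4\kappa=\mathbb E|\xi|^3$. Since $\|r\|_3=o(1)$, it suffices to prove this for $\omega$. The upper bound follows from (10).

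For the lower bound, define $\chi_n$ by $\chi_n(0)=\chi_n'(0)=0$ and $\chi_n''(y)=6\min\{|y|,n\}$. Then $\chi_n(y)$ increases to $|y|^3$ as $n\to\infty$, and $F(y)=3ny^2-\chi_n(y)$ is convex. By (10) and $\mathbb E\omega^2\ge1$, for each fixed $n$,
$$\mathbb E|\omega|^3\ge\mathbb E\chi_n(\omega)\ge\mathbb E\chi_n(\xi)-O(\mu).$$
Letting $\mu\to0$ and then $n\to\infty$ proves (12).

*Step 4: nearly antipodal inputs.* Fix $\delta\in(0,1)$, and form an exchangeable pair $(X,X')$ independent of $Y$. On the cube, obtain $X'$ by flipping each coordinate of $X$ independently with probability $\delta$. On the sphere, draw $X'$ uniformly subject to $\langle X,X'\rangle=1-2\delta$. Expanding the square gives
$$\ell(X)^2-\mathbb E[\ell(X')^2\mid X,Y]=\lambda\big(\ell(X)^2-\mathbb E_X\ell^2\big), \tag{13}$$
with $\lambda=4\delta(1-\delta)$ on the cube and $\lambda=4\delta(1-\delta)\,d/(d-1)$ on the sphere. Set
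$$S=\frac{\ell(X)+\ell(X')}2,\qquad S'=\frac{\ell(X)-\ell(X')}2,\qquad D=h(X)-h(X').$$

We use a convexity fact familiar from moment comparisons for random signs [15]. For each real $y$, the function $u\mapsto|y+\sqrt u|^3+|y-\sqrt u|^3$ is convex on $[0,\infty)$. Indeed, its derivative is $6|y|$ for $u\le y^2$ and $3\sqrt u+3y^2/\sqrt u$ for $u>y^2$. The tangent at $u=0$ gives
$$\tfrac12\big(|y+z|^3+|y-z|^3\big)\ge|y|^3+3|y|z^2 . \tag{14}$$

We also have
$$\mathbb E|S|^3\ge(1-\delta)^{3/2}\,\mathbb E|\ell|^3 . \tag{15}$$
On the sphere this is an equality, because $(X+X')/2$ is uniform on the sphere of radius $\sqrt{1-\delta}$. On the cube, $S=\sum_j\sqrt{B_j}\,\ell_jX_j$ with independent Bernoulli$(1-\delta)$ variables $B_j$. There (15) follows from the convexity fact and Jensen's inequality, applied to one $B_j$ at a time.

Next,
$$S+S'=\ell(X),\qquad S+D=\psi(X)-\psi(-X')-\tfrac12\big(r(X)+r(X')\big).$$
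By (10), (12) and $\|r\|_3=o(1)$, both have third absolute moment at most $4\kappa+o(1)$. Exchanging $X$ and $X'$ fixes $S$ and negates $S'$ and $D$. So (12), (14) and (15) give
$$\max\big\{\mathbb E[|S|S'^2],\ \mathbb E[|S|D^2]\big\}\le\frac{4\kappa}3\big(1-(1-\delta)^{3/2}\big)+o(1)\le2\kappa\delta+o(1).$$
Using (13), $\mathbb E_Xh=0$, exchangeability and Cauchy–Schwarz, we obtain
$$2\lambda\,\mathbb E[\ell^2h]=\mathbb E\big[(\ell(X)^2-\ell(X')^2)D\big]=4\,\mathbb E[SS'D]\le8\kappa\delta+o(1).$$
Thus $\mathbb E[\ell^2h]\le\kappa/(1-\delta)+o(1)$ on the cube, and the same holds with an extra factor $(d-1)/d$ on the sphere. Since $\delta$ is arbitrary, (11) completes the proof. ∎

**Completion of the proof.** For (a), Lemmas 2 and 5 give the lower bounds. The term $-1$ in Lemma 2 is absorbed because $1\le(4d/\mu^2)(\mu^2/4)$. Lemma 3, Theorem 2(a) and (8) give the matching upper bound
$$V_{\mathcal B_d}\le\frac4{\mu^2}\cdot\frac{d+\kappa\mu+o(\mu)}{1+\kappa\mu+o(\mu)} .$$

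For (b), put $J_\mu=\mu^2-4\ln\mu-2$. Lemmas 2–4, Theorem 2(b) and (7) give
$$\frac d{J_\mu+o(1)}-1\le V_{\mathcal C_d}\le V_{\mathcal B_d}\le\frac{d+1+\mu^2}{J_\mu-o(1)},$$
which implies both statements.

For (c), Lemmas 2 and 3 place every limit point in $[m^2,\mu^2]$, and Theorem 2(a) gives $m>\mu/2$. ∎

### B.4 Proof of Theorem 4

The lower bound on the variance is Lemma 2. It remains to construct a scheme on $\mathcal B_d$.

**Reduction to pure DP.** We use the standard representation of a symmetric binary experiment as a mixture of randomized responses. Write $f=T(P,Q)$. Symmetry and $\mathrm{kl}(f)<\infty$ make $P$ and $Q$ mutually absolutely continuous. Let $L=\ln(dP/dQ)$ and $\mathcal E=|L|$.

A tradeoff function determines the law of the likelihood ratio. By symmetry, $L$ under $P$ therefore has the law of $-L$ under $Q$. So $\mathcal E$ has the same law under both hypotheses, and given $\mathcal E$, the sign of $L$ is binary randomized response with parameter $\mathcal E$.

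Include a copy of $\mathcal E$ in the shared randomness. Any scheme that is $(\mathcal E,0)$-DP given $\mathcal E$ is then $f$-DP. Indeed, given $\mathcal E$, the two errors of any test can be matched or improved by a test on the sign of $L$. Averaging over $\mathcal E$ produces a test of $P$ against $Q$.

**The scheme.** We have $R\le\mathbb E_PL\le\mathbb E\mathcal E<\infty$, where finiteness follows from $\mathbb E_P(-L)_+\le1/e$. Put $\epsilon=R\mathcal E/\mathbb E\mathcal E$, so that $\epsilon\le\mathcal E$ and $\mathbb E\epsilon=R$.

If $\epsilon<2$, send nothing and set $\gamma(\epsilon)=0$. Otherwise use the codebook of Appendix A.2, with $M$ the largest power of two not exceeding $e^\epsilon/\epsilon$. Send a uniform index with probability $1/\epsilon$, and the top-ranked index otherwise.

Every index has probability between $1/(\epsilon M)\ge e^{-\epsilon}$ and 1, so the scheme is $f$-DP. Its expected length is at most $\mathbb E\epsilon/\ln2\le b$.

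**The variance.** Let $e_M$ be the expected maximum of $M$ independent standard normal variables. It is classical that $e_M^2\le2\ln M$ and $e_M^2=2\ln M-\ln\ln M+O(1)$ for $M\ge2$; see [16]. For $\epsilon\ge2$, put
$$\gamma(\epsilon)=\mathbb E[\tau_M\mid\epsilon]=(1-1/\epsilon)\,e_M .$$
Since $\ln M\ge\epsilon-\ln(2\epsilon)$, we get $\gamma(\epsilon)^2\ge2\epsilon-K\ln(2+\epsilon)$. After enlarging $K$, this also holds for $\epsilon<2$. Jensen's inequality gives
$$\mathbb E\gamma(\epsilon)^2\ge2R-K\ln(2+R).$$

If the left side is zero, there is nothing to prove. Otherwise let $\gamma_n=\gamma(\epsilon)\mathbf 1\{\epsilon\le n\}$ and $J_n=\mathbb E\gamma_n^2$, with $n$ large enough that $J_n>0$. Decode by $\hat x=\gamma_nU_W/J_n$, with $\hat x=0$ when nothing is sent. By Lemma 3, this estimator is unbiased and
$$\mathbb E\|\hat x\|^2=\frac{d-1}{J_n}+\frac{\mathbb E[\gamma_n^2\tau_M^2]}{J_n^2}.$$
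The last term is finite and does not depend on $d$. Hence $\liminf_{d\to\infty}d/V_{\mathcal B_d}(f,b)\ge J_n$. Letting $n\to\infty$ completes the proof. ∎
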